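# Boost and Save: The Exact Trade-off Between Iterations and Measurements in ReMBo

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ReMBo algorithm of Mishali and Eldar recovers jointly sparse vectors by applying a single-vector method to random combinations of the measurements until one attempt succeeds. We ask how many measurements $N$ attempts are worth, when the method is basis pursuit and the sensing matrix is Gaussian. For sparsity proportional to the dimension $n$, we find the exact phase transition for every signal matrix and every growing $N\le e^{R/4}$, where $R$ is the stable rank of the row-normalized signal. Although all attempts share one sensing matrix, the transition is the same as if each had a new one. The saving over the Donoho–Tanner threshold is an explicit multiple of $\sqrt{n\log N}$ for subexponential $N$, and exponential $N$ produces an explicit new curve. We then prove that no number of attempts saves more than order $\sqrt{nr}$ measurements at rank $r$. Finally, for very sparse signals with orthogonal rows we determine the trade-off at every exponential rate. It is governed by the Sherrington–Kirkpatrick spin glass, and it shows that the constant $1/4$ is optimal.

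## I. Introduction

Basis pursuit (BP) recovers a sparse vector from linear measurements by minimizing the $\ell_1$ norm. For a Gaussian sensing matrix and a single measurement vector (SMV), its performance is known precisely. Recovery switches from failure to success at the Donoho–Tanner threshold [2], [3]. In dimension $n$, the transition has width of order $\sqrt n$ [4] and a Gaussian profile [5].

In the model of multiple measurement vectors (MMV), several vectors with a common support are sensed by the same matrix. Mishali and Eldar [1] proposed to merge the measurements with random weights, solve the resulting SMV problem, and draw new weights after each failure. They named the repetition boosting, and the algorithm ReMBo. Their experiments show a substantial benefit, and they suggest the rank of the data as a default number of iterations.

The closest analysis is that of van den Berg and Friedlander [6]. They observed that each iteration offers BP a new sign pattern, and counted the patterns available at a given rank. They also proposed a performance model that treats these patterns as a random sample, while noting that they are in fact structured. The model takes as input the fraction of recoverable patterns for the given matrix, so it does not yield a measurement threshold. Stojnic [7] studied the opposite requirement, that all patterns on a support be recovered.

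In this paper, we determine the rate at which iterations can be exchanged for measurements. Two features separate this question from the SMV theory. Below the Donoho–Tanner threshold, the success of an iteration is a rare event. In addition, the iterations are dependent, through both the sensing matrix and the signal.

Our main contribution is the exact phase transition of ReMBo with BP, for any growing number of iterations up to $e^{R/4}$. Here $R$ is a stable rank of the signal, which is otherwise arbitrary. Boosting therefore remains useful for a number of iterations exponential in $R$. The second contribution is a ceiling in terms of the rank, which matches the first result up to a constant for well-conditioned signals. The third describes what happens beyond $e^{R/4}$ iterations for very sparse signals.

Section II presents the model and analyzes a single iteration. The phase transition is derived in Section III and the ceiling in Section IV. Section V treats very sparse signals.

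## II. Boosting Model

### A. MMV Model

Let $A$ be an $m\times n$ matrix with independent standard normal entries, and let $Y=AX$. The real $n\times d$ matrix $X$ is deterministic, and its non-zero rows form a set $S$ of size $K$. Iteration $i$ draws an independent standard normal vector $a_i\in\mathbb R^d$ and solves
$$\min\|x\|_1\quad\text{s.t.}\quad Ax=Ya_i .$$
We say that ReMBo-BP$[N]$ *succeeds* if $Xa_i$ is the unique minimizer for some $i\le N$. For $m>K$, almost surely $Xa_i$ has support $S$ and is the only $K$-sparse feasible vector. The algorithm can thus recognize success, and then obtains $X$ by inverting $A_S$.

By the null space condition, a vector with support $S$ and signs $s\in\{\pm1\}^K$ is the unique minimizer if and only if
$$\ker A\cap D_s=\{0\},\qquad D_s=\{v:\langle s,v_S\rangle+\|v_{S^c}\|_1\le0\}.\tag{1}$$
We then call $s$ *recoverable*. The probability of (1) does not depend on $s$ and is denoted $p(n,m,K)$. Adding rows to $A$ preserves (1). The pattern tested in iteration $i$ is $s_i=\operatorname{sign}(X_Sa_i)$.

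**Definition 1.** Let $\tilde X$ be the $K\times d$ matrix of non-zero rows of $X$, each scaled to unit length. Its stable rank is $R=K/\|\tilde X\|_{\rm op}^2$.

We always have $1\le R\le\operatorname{rank}X$, and $R=K$ exactly when the rows are orthogonal. If the non-zero entries are independent Gaussians, as in the experiments of [1], then $R$ is of order $\min(d,K)$ with high probability [9, Thm. 4.6.1].

Throughout, $|\cdot|$ is the Euclidean norm, $\mathbb B$ its unit ball, and $\gamma$ the standard Gaussian measure. The letter $g$ denotes a standard normal scalar or vector, and "w.h.p." means with probability tending to one. Positive constants $c,C$ may change from line to line. We use Gaussian concentration in the following form: if $f$ is $\Lambda$-Lipschitz, then for $t\ge0$,
$$\mathbb Ee^{f(g)}\le e^{\mathbb Ef(g)+\Lambda^2/2},\qquad \mathbb P\{f(g)\le\mathbb Ef(g)-\Lambda t\}\le e^{-t^2/2}.\tag{2}$$

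### B. A Single Iteration

For $\kappa\in(0,1)$, the Donoho–Tanner threshold is
$$\delta_\kappa=\min_{\tau\ge0}\ \kappa(1+\tau^2)+(1-\kappa)\,\mathbb E(|g|-\tau)_+^2 .$$
At the minimizing $\tau$, put $u_j=\mathbb E(|g|-\tau)_+^j$ and
$$\sigma_\kappa^2=(1-\kappa)\,u_2\,(1+\tau^2-u_2).$$
For $\theta\ge0$ and $b=e^{2\theta}-1$, define
$$\psi_\kappa(\theta)=\min_{\tau\ge0}\Big\{\kappa\theta+\frac{\kappa\tau^2}{2}(1-e^{-2\theta})-(1-\kappa)\log\mathbb Ee^{-b(|g|-\tau)_+^2/2}\Big\}.\tag{3}$$

We rely on two facts from conic geometry [4], [10], collected in [5, Sec. 1]. The intrinsic volumes of $D_s$ define an integer random variable $V$ with
$$\mathbb P\{V\le m-1\}\le p(n,m,K)\le\mathbb P\{V\le m\}.\tag{4}$$
Moreover, the squared norm of the projection of $g$ on $D_s$ is chi-square with $V$ degrees of freedom.

Exponential rates for these quantities go back to the angle computations of [2]. We need estimates that remain accurate down to the width of the transition.

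**Lemma 1.**

1. The function $\psi$ is real-analytic in $(\kappa,\theta)\in(0,1)\times[0,\infty)$, with $\psi_\kappa(0)=0$, $\psi_\kappa'(0)=\delta_\kappa<1$ and $\psi_\kappa''(0)=-\sigma_\kappa^2<0$.
2. For $\kappa=K/n$ and $\theta\ge0$,
$$1\le e^{n\psi_\kappa(\theta)}\,\mathbb Ee^{-\theta V}\le e^\theta/\sqrt\kappa .\tag{5}$$
3. The derivative $\psi_\kappa'(\theta)$ decreases strictly to $\kappa$ as $\theta\to\infty$.

*Proof.* Take $s=(1,\dots,1)$, and for real $\tau$ let
$$J(\tau)=\sum_{j\in S}(g_j-\tau)^2+\sum_{j\notin S}(|g_j|-\tau)_+^2 .$$
Then $\mathbb Ee^{-bJ(\tau)/2}=e^{-nb\Psi(b,\tau)/2}$, where $b\Psi/2$ is the expression in braces in (3). For $\tau>0$, the function $\Psi$ is analytic, including at $b=0$. By Prékopa's theorem, the expectation in (3) is log-concave in $\tau$. Hence $\Psi-\kappa\tau^2/(1+b)$ is convex on $\mathbb R$. Also $\partial_\tau\Psi<0$ at $\tau=0$. The minimizer $\tau_b$ over $\mathbb R$ is therefore unique and positive, and it is analytic by the implicit function theorem. In particular, $\delta_\kappa<\Psi(0,0)=1$ and $0<u_2<1$.

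Expanding at $\theta=0$ gives $\psi_\kappa(\theta)=\delta_\kappa\theta-(v-2\delta_\kappa)\theta^2/2+O(\theta^3)$, where
$$v=\kappa(2+4\tau_0^2)+(1-\kappa)(u_4-u_2^2).$$
Stationarity gives $\kappa\tau_0=(1-\kappa)u_1$. Integration by parts gives $u_3=2u_1-\tau_0u_2$ and $u_4=3u_2-\tau_0u_3$. Substituting yields $v-2\delta_\kappa=\sigma_\kappa^2$, which proves part 1.

The squared projection of $g$ on $D_s$ is its squared distance to the polar cone, namely $\min_{\tau\ge0}J(\tau)$. Thus
$$\mathbb Ee^{-\theta V}=\mathbb E(1+b)^{-V/2}=\mathbb Ee^{-b\min_{\tau\ge0}J/2}.$$
Choosing $\tau=\tau_b$ gives the lower bound in (5). Since $J''\le2n$, for $b>0$ we have
$$e^{-b\min_{\tau\ge0}J/2}\le\sqrt{\frac{bn}{2\pi}}\int_{\mathbb R}e^{-bJ(\tau)/2}\,d\tau .$$
Take expectations and use $\Psi(b,\tau)\ge\Psi(b,\tau_b)+\kappa(\tau-\tau_b)^2/(1+b)$. The resulting Gaussian integral gives the upper bound.

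By (5), $\psi_\kappa$ is a limit of concave functions. It is analytic and not affine, so it is strictly concave. Finally, $\psi_\kappa(\theta)-\kappa\theta$ lies between $0$ and $\kappa/2-\log\mathbb P\{|g|\le1\}$. This proves part 3. ∎

Define $I_\kappa(\theta)=\psi_\kappa(\theta)-\theta\psi_\kappa'(\theta)=-\int_0^\theta t\,\psi_\kappa''(t)\,dt$. This function is strictly increasing in $\theta$. On compact sets of $(\kappa,\theta)$ it satisfies
$$c\theta^2\le I_\kappa(\theta)\le C\theta^2,\qquad|\partial_\kappa I_\kappa(\theta)|\le C\theta^2.\tag{6}$$

**Proposition 1.** Let $\kappa=K/n$ range over a compact subset of $(0,1)$, and let $n^{-1/2}\le\theta\le\Theta$ for a fixed $\Theta$. Then
$$p(n,m,K)\le Ce^{\theta m-n\psi_\kappa(\theta)},\tag{7}$$
$$p(n,m,K)\ge e^{-nI_\kappa(\theta)-C\theta\sqrt n}\quad\text{if }\ m\ge n\psi_\kappa'(\theta)+C\sqrt n .\tag{8}$$

*Proof.* Markov's inequality with (4) and (5) gives (7). For (8), tilt the law of $V$ by $e^{-\theta V}$. Apply (5) at $\theta$ and $\theta\pm n^{-1/2}$. By Taylor's theorem, the tilted means of $\exp(\pm(V-n\psi_\kappa'(\theta))/\sqrt n)$ are bounded. The event $|V-n\psi_\kappa'(\theta)|\le C\sqrt n$ therefore has tilted probability at least $1/2$. Its original probability is at least $\frac12e^{-n\psi_\kappa(\theta)}e^{\theta(n\psi_\kappa'(\theta)-C\sqrt n)}$. Now apply (4). ∎

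## III. The Boosted Phase Transition

### A. Objective

Define the boosted curve
$$\mu_\kappa(\alpha)=\sup_{\theta>0}\frac{\psi_\kappa(\theta)-\alpha}{\theta},\qquad\alpha\ge0 .$$
By concavity, $\mu_\kappa(I_\kappa(\theta))=\psi_\kappa'(\theta)$. Lemma 1 then gives $\mu_\kappa(\alpha)=\delta_\kappa-\sigma_\kappa\sqrt{2\alpha}+O(\alpha)$ as $\alpha\to0$.

**Theorem 1.** Let $n\to\infty$ and $\kappa=K/n\to\kappa_0\in(0,1)$. Suppose that $N\to\infty$ and $N\le e^{R/4}$, and put
$$m_N=n\,\mu_\kappa\!\Big(\frac{\log N}{n}\Big).$$
Then, for every fixed $\varepsilon>0$:

1. If $m\ge m_N+\varepsilon\sqrt{n\log N}$, ReMBo-BP$[N]$ succeeds w.h.p.
2. If $m\le m_N-\varepsilon\sqrt{n\log N}$, ReMBo-BP$[N]$ fails w.h.p.

If in addition $\log N=o(n)$, boosting saves
$$(1+o(1))\,\sigma_\kappa\sqrt{2n\log N}$$
measurements. For exponential $N$, the ratio $m/n$ itself changes. For example, with $\kappa=0.1$ and orthogonal rows, the threshold ratio falls from about $0.33$ to about $0.23$ over the range of the theorem.

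The proof also shows that $Np(n,m,K)$ tends to infinity in case 1 and to zero in case 2. Thus $m_N$ would also be the threshold if every iteration had its own sensing matrix.

### B. Paradigm

Let $K<m<n$. The kernel of $A$ is uniformly distributed, so we may represent it as the range of an $n\times(n-m)$ standard Gaussian matrix $H$. Split the rows of $H$ into $H_S$ and $H_{S^c}$, and define the zonotope
$$Z=H_{S^c}^T[-1,1]^{n-K}\subset\mathbb R^{n-m}.$$
Its support function is $u\mapsto\|H_{S^c}u\|_1$. Hence (1) becomes
$$s\text{ is recoverable}\iff H_S^Ts\in\operatorname{int}Z.\tag{9}$$
The body $Z$ is independent of $H_S$, and its law depends only on $n-K$ and $n-m$. For integers $j>-K$, it follows that
$$\mathbb E\,\gamma\big(Z/\sqrt{K+j}\big)=p(n+j,m+j,K+j).\tag{10}$$
This representation, and the exchange of a dilation for a change in $K$, are also used in [7].

We need one more standard fact, a form of Kashin's theorem. If $m-K\ge c_0n$, then w.h.p.
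$$Z\supset cn\,\mathbb B,\qquad c=c(c_0)>0.\tag{11}$$
To verify it, put $M=n-K$. A fixed unit vector $u$ satisfies $\|H_{S^c}u\|_1\le4\epsilon M$ with probability at most $(C\epsilon)^M$. An $\epsilon$-net of the sphere has at most $(3/\epsilon)^{M-c_0n}$ points. For small $\epsilon$, w.h.p. no point of the net satisfies the inequality. W.h.p. we also have $\|H_{S^c}u\|_1\le3M|u|$ for all $u$. The support function is then at least $\epsilon M$ on the sphere.

The problem now splits in two. Proposition 1 controls only the mean of the Gaussian measure in (10), which could be dominated by rare matrices. We must show that a typical $Z$ does nearly as well. We must then show that the dependent vectors $H_S^Ts_i$ reach a convex body nearly as well as independent vectors do. Both steps hold after a small Euclidean enlargement, which (11) absorbs.

### C. Method

We begin with the passage from the mean to a typical matrix.

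**Proposition 2.** Let $K',\beta,u,t>0$, and put $T=Z/\sqrt{K'}$ and $\Lambda=\beta\sqrt{(n-K)/K'}$. With probability at least $1-e^{-t^2/2}$,
$$\gamma(T+u\mathbb B)\ \ge\ e^{-\Lambda^2/2-\Lambda t}\,\mathbb E\gamma(T)-e^{-\beta u^2/2}.$$

*Proof.* Consider
$$f(H_{S^c})=\log\int e^{-\beta\operatorname{dist}(y,T)^2/2}\,d\gamma(y).$$
We claim that $f$ is $\Lambda$-Lipschitz in the Frobenius norm.

Let $\nu$ be the probability measure proportional to $e^{-\beta\operatorname{dist}(y,T)^2/2}d\gamma(y)$. It is even and has a log-concave density with respect to $\gamma$. The Brascamp–Lieb inequality [11] therefore gives $\operatorname{Var}_\nu\phi\le\int|\nabla\phi|^2d\nu$ for Lipschitz $\phi$. Let $\rho(y)$ be $y$ minus its projection on $T$. This map is odd and $1$-Lipschitz, so
$$\int\langle\rho(y),e\rangle^2\,d\nu(y)\le1\quad\text{for every unit vector }e.\tag{12}$$

Next, write
$$\operatorname{dist}(y,T)^2=\min_{\|z\|_\infty\le1}\big|y-H_{S^c}^Tz/\sqrt{K'}\big|^2 .$$
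This is locally Lipschitz in $H_{S^c}$, with a constant linear in $|y|$. Where it is differentiable, its gradient is $-2z(y)\rho(y)^T/\sqrt{K'}$, with $z(y)$ a minimizer. By Fubini's theorem and dominated convergence, for almost every $H_{S^c}$ the $j$th row of $\nabla f$ is
$$\frac{\beta}{\sqrt{K'}}\int z_j(y)\,\rho(y)^T\,d\nu(y).$$
Since $|z_j|\le1$, (12) bounds the length of this row by $\beta/\sqrt{K'}$. There are $n-K$ rows, which proves the claim.

Finally, $\gamma(T)\le e^f\le\gamma(T+u\mathbb B)+e^{-\beta u^2/2}$. The first inequality in (2) gives $\mathbb Ef\ge\log\mathbb E\gamma(T)-\Lambda^2/2$, and the second completes the proof. ∎

To control the dependence between iterations, we use the following inequality of Aishwarya and Rotem [12, Cor. 1.8]. For even log-concave $F$,
$$4\operatorname{Ent}_\gamma(F)\le\int\frac{|\nabla F|^2}{F}\,d\gamma,\tag{13}$$
where $\operatorname{Ent}_\gamma(F)=\int F\log(F/\!\int F\,d\gamma)\,d\gamma$. The next lemma is Gross's argument [13] applied to (13).

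**Lemma 2.** Let $U$ be an origin-symmetric convex body. Let $g,g'$ be jointly Gaussian standard vectors with cross-covariance $q\mathbf I$. Then
$$\mathbb P\{g\in U,\ g'\in U\}\le\gamma(U)^{2/(1+q^2)}.$$

*Proof.* By symmetry we may take $q\ge0$, and the cases $q=0,1$ are immediate. Let $h_t$ be the Ornstein–Uhlenbeck evolution of the indicator of $U$. For $t>0$ it is smooth, positive, even and log-concave. Put $k=k(t)=1+q^2e^{4t}$ and $F=h_t^k$. Differentiation and Gaussian integration by parts give
$$\frac{d}{dt}\log\|h_t\|_{L^k(\gamma)}=\frac{k'\operatorname{Ent}_\gamma(F)-(k-1)\int|\nabla F|^2/F\,d\gamma}{k^2\int F\,d\gamma}.$$
Since $k'=4(k-1)$, this is non-positive by (13). When $e^{-2t}=q$, we have $k=2$, and $\|h_t\|_2^2$ is the probability in question. As $t\downarrow0$, the norm tends to $\gamma(U)^{1/(1+q^2)}$. ∎

**Proposition 3.** Let $N\ge2$ and $4\log N\le(1-\eta)R$ with $\eta>0$. Put $g_i=H_S^Ts_i/\sqrt K$. Every fixed origin-symmetric convex body $U$ with $\gamma(U)\ge1/N$ satisfies
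$$\mathbb E\min_{i\le N}\operatorname{dist}(g_i,U)\le\sqrt{2\log(1+\eta^{-1/2})}.$$

*Proof.* We first bound the overlaps $q_{ij}=\langle s_i,s_j\rangle/K$ for $i\ne j$. Let $\xi$ be a centered Gaussian vector with unit variances and covariance at most $w\mathbf I$. The Gaussian Hölder inequality of [14, Thm. 1] states that
$$\mathbb E\prod_l f_l(\xi_l)\le\prod_l\big(\mathbb Ef_l(\xi_l)^w\big)^{1/w}\quad\text{for all }f_l\ge0 .$$
Applied to $\xi=\tilde Xa_i$ with $w=K/R$, it gives
$$\mathbb Ee^{\langle v,s_i\rangle}\le\prod_l\cosh(wv_l)^{1/w}\le e^{w|v|^2/2}.$$
Conditioning on $s_j$ yields $\mathbb Ee^{\lambda q_{ij}}\le e^{\lambda^2/(2R)}$. With $\ell=\log N$ and an independent scalar $g$,
$$\mathbb EN^{2q_{ij}^2}=\mathbb Ee^{2\sqrt\ell\,gq_{ij}}\le\mathbb Ee^{2\ell g^2/R}\le\eta^{-1/2}.\tag{14}$$

Shrink $U$ until $\gamma(U)=1/N$, and condition on the signs. The number of indices with $g_i\in U$ has mean one. By Lemma 2 and $2/(1+q^2)\ge2-2q^2$, its second moment is at most $1+\Xi$, where
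$$\Xi=N^{-2}\sum_{i\ne j}N^{2q_{ij}^2}.$$
Thus $\min_i\operatorname{dist}(g_i,U)$ vanishes with conditional probability at least $1/(1+\Xi)$. It is a $1$-Lipschitz function of $H_S$, so by (2) its conditional mean is at most $\sqrt{2\log(1+\Xi)}$. Jensen's inequality and (14) finish the proof. ∎

Strengthening a second moment bound by concentration is an idea of Frieze [15]. We can now combine the two steps.

*Proof of Theorem 1.* Put $\ell=\log N$, $\alpha=\ell/n\le1/4$ and $\Delta=\sqrt{n\ell}$. It suffices to treat subsequences along which $\alpha\to\alpha_0$. The constants $c,C$ may depend on $\kappa_0$ and $\alpha_0$.

Assume first that $\alpha_0<\sup_\theta I_{\kappa_0}(\theta)$. For large $n$, the equation $I_\kappa(\theta)=\alpha$ then has a bounded solution $\theta$, which is of order $\sqrt\alpha$ by (6). We have $m_N=n\psi_\kappa'(\theta)$ and $n\psi_\kappa(\theta)=\ell+\theta m_N$.

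If $m\le m_N-\varepsilon\Delta$, then (7) bounds the success probability by
$$Np(n,m,K)\le Ce^{\theta(m-m_N)}\le Ce^{-c\varepsilon\ell}\to0 .$$

For part 1, monotonicity allows us to take $\varepsilon$ small and $m=\lceil m_N+\varepsilon\Delta\rceil$. By Lemma 1, $K+cn\le m<n$, so (11) applies. Fix $\eta\in(0,1/4)$ and let $\theta_1$ solve $I_\kappa(\theta_1)=(1-3\eta)\alpha$. Again $\theta_1$ is of order $\sqrt\alpha$. The definition of $\mu_\kappa$ gives
$$n\psi_\kappa'(\theta_1)\le m_N+3\eta\ell/\theta_1\le m_N+C\eta\Delta .$$
Let $j=\lceil\eta^2\Delta\rceil$, $(n',m',K')=(n+j,m+j,K+j)$ and $\kappa'=K'/n'$. Smoothness and (6) imply
$$n'\psi_{\kappa'}'(\theta_1)\le m_N+C\eta\Delta,\qquad n'I_{\kappa'}(\theta_1)\le(1-3\eta+C\eta^2)\,\ell .$$
Choose $\eta$ so that $C\eta<\min(\varepsilon,1)/2$. Since $\sqrt n=o(\Delta)$ and $\theta_1\sqrt n=o(\ell)$, (8) and (10) show that $T=Z/\sqrt{K'}$ satisfies
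$$\mathbb E\gamma(T)\ge N^{-(1-2\eta)}$$
for large $n$. The same calculation with $j=0$ gives $Np(n,m,K)\to\infty$.

Fix $\zeta>0$, and apply Proposition 2 with $u=\zeta\sqrt\ell$, $\beta=2/\zeta^2$ and $t=\sqrt\ell$. Here $\Lambda$ is bounded and $e^{-\beta u^2/2}=1/N$. Hence w.h.p.
$$\gamma(T+u\mathbb B)\ge N^{-(1-\eta)}.$$
Condition on such an $H_{S^c}$, and consider the first $N_1=\lceil N^{1-\eta}\rceil$ iterations. For large $n$ we have $4\log N_1\le(1-\eta/2)R$, so Proposition 3 applies to $U=T+u\mathbb B$. Since $u\to\infty$, w.h.p. some $g_i$ lies in $T+2u\mathbb B$.

Let $\|\cdot\|_Z$ be the norm with unit ball $Z$. For this index $i$, (11) gives
$$\|H_S^Ts_i\|_Z\le\sqrt{K/K'}+\frac{2u\sqrt K}{cn}\le1-c\eta^2\sqrt\alpha+C\zeta\sqrt\alpha .$$
This is less than one when $\zeta$ is small enough. By (9), iteration $i$ succeeds.

It remains to treat $\alpha_0\ge\sup_\theta I_{\kappa_0}(\theta)$, in which case $\Delta$ is of order $n$. For each fixed $\theta$ and large $n$, we have $\kappa\le\mu_\kappa(\alpha)\le\psi_\kappa'(\theta)$. Lemma 1 gives $m_N=K+o(n)$. Part 2 holds because (1) fails whenever $m<K$. For part 1, keep only the first $\lfloor e^{nI_{\kappa_0}(\theta)}\rfloor$ iterations. By the case already proved, their threshold is $n\psi_{\kappa_0}'(\theta)+o(n)$. Taking $\theta$ large completes the proof. ∎

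The theorem also applies after the reduction from infinitely many measurement vectors in [1]. There the merged signal is Gaussian with covariance $\int x(\lambda)x(\lambda)^Td\lambda$. Accordingly, $R$ is $K$ divided by the largest eigenvalue of the correlation matrix of the $K$ active functions.

## IV. The Ceiling Imposed by the Rank

We now allow unlimited iterations, with any absolutely continuous distribution of the weights. Let $\Sigma$ be the set of all patterns $\operatorname{sign}(X_Sa)$ without zero entries.

**Theorem 2.** Let $\kappa=K/n\to\kappa_0\in(0,1)$ and $r=\operatorname{rank}X$. For every $\eta>0$ there is $C=C(\kappa_0,\eta)$ such that the following holds for large $n$. If
$$m\le n\delta_\kappa-C\sqrt{nr},$$
then with probability at least $1-\eta$ no pattern in $\Sigma$ is recoverable.

*Proof.* Put $c_1=(\delta_{\kappa_0}-\kappa_0)/2$. It suffices to find $C_1$ for which the claim holds at $m=\lfloor n\delta_\kappa-C_1\sqrt{nr}\rfloor$ whenever $C_1\sqrt{r/n}\le c_1$. Indeed, $C=C_1/c_1$ makes the remaining cases void. For this $m$, (11) holds w.h.p., with a constant independent of $C_1$.

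Condition on a body $Z$ satisfying (11), and put $W_s=\|H_S^Ts\|_Z$. For two patterns $s,s'$, split the coordinates according to whether they agree. This gives $H_S^Ts=y+y'$ and $H_S^Ts'=y-y'$, where $y,y'$ are independent and $y'$ has covariance $\frac14|s-s'|^2\mathbf I$. Given $y$, the difference $W_s-W_{s'}$ is an odd, $2/(cn)$-Lipschitz function of $y'$. It is therefore sub-Gaussian at scale $C|s-s'|/n$.

The patterns in $\Sigma$ are cut out by homogeneous half-spaces in dimension $r$, so their VC dimension is at most $r$. Consequently, for $0<\epsilon<1$, the set $\Sigma$ is covered by $(2/\epsilon)^{Cr}$ balls of radius $2\epsilon\sqrt K$ [9, Thm. 8.3.18]. Fix $s_0\in\Sigma$. Dudley's entropy integral [9, Sec. 8.1] gives
$$\mathbb E\max_{s\in\Sigma}|W_s-W_{s_0}|\le C\sqrt{r/n}.$$
Thus, outside an event of probability $\eta/2$, the existence of a recoverable pattern in $\Sigma$ implies $W_{s_0}<1+C_2\sqrt{r/n}$, where $C_2=C_2(\kappa_0,\eta)$.

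Let $j=\lceil2C_2\sqrt{nr}\rceil$, which is at most $K/2$ if $C_1$ is large. Then $1+C_2\sqrt{r/n}\le\sqrt{K/(K-j)}$. By (10), the last event has unconditional probability at most $p(n-j,m-j,K-j)$. Shifting the parameters by $j$ changes $n\delta_\kappa$ by at most $Cj$. Hence (7), with $\theta=(n-j)^{-1/2}$, bounds this probability by $Ce^{-C_1\sqrt r/2}$ once $C_1$ is large compared with $C_2$. A sufficiently large $C_1$ makes the bound less than $\eta/4$. ∎

Suppose that $R$ is of the order of $r$, as it is for Gaussian signals. The union bound in Theorem 1 does not use $R$. The two theorems therefore show that the saving is of order
$$\sqrt{n\,\min(\log N,\ r)}$$
whenever the minimum tends to infinity. The default $N=r$ of [1] saves order $\sqrt{n\log r}$, while order $\sqrt{nr}$ is available.

Theorem 2 also quantifies the caveat in [6]. At a fixed rank $r\ge2$, a generic signal offers order $K^{r-1}$ patterns. If these behaved as a random sample, Theorem 1 with $R=K$ would give a saving of order $\sqrt{n\log n}$. The actual saving is $O(\sqrt n)$.

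## V. Boosting Very Sparse Vectors

### A. Objective

We next show that $e^{R/4}$ marks a real change in behavior. The Sherrington–Kirkpatrick (SK) Hamiltonian is the centered Gaussian process $\mathcal H_{\rm SK}$ on $\{\pm1\}^K$ with covariance $\langle s,s'\rangle^2/(2K)$. Its free energy
$$P(\beta)=\lim_{K\to\infty}\frac1K\,\mathbb E\log\Big(2^{-K}\sum_se^{\beta\mathcal H_{\rm SK}(s)}\Big)$$
exists and is given by the Parisi formula [16]. It is convex and differentiable [17]. It equals $\beta^2/4$ for $\beta\le1$ [18], and is strictly smaller for $\beta>1$ [19]. Define
$$\mathcal E(\alpha)=\inf_{\beta>0}\frac{\min(\alpha,\log2)+P(\beta)}{\beta}.$$
Testing $\beta=2\sqrt\alpha$ and using convexity gives
$$\mathcal E(\alpha)=\sqrt\alpha\ \text{ for }\alpha\le\tfrac14,\qquad\mathcal E(\alpha)<\sqrt\alpha\ \text{ for }\alpha>\tfrac14.\tag{15}$$
For $\alpha\ge\log2$, $\mathcal E(\alpha)$ is the SK ground state energy, approximately $0.763$. This constant also appears in the one-sided bound of [7] for recovering all patterns.

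**Theorem 3.** Let the non-zero rows of $X$ be orthogonal. Suppose that $K\to\infty$, $L=\log(n/K)\to\infty$ and $(\log N)/K\to\alpha\in(0,\infty]$. Put
$$m_*=2KL-2\,\mathcal E(\alpha)\,K\sqrt{2L}.$$
For every fixed $\varepsilon>0$, ReMBo-BP$[N]$ succeeds w.h.p. if $m\ge m_*+\varepsilon K\sqrt L$, and fails w.h.p. if $m\le m_*-\varepsilon K\sqrt L$.

In particular, unlimited boosting leaves the leading term $2K\log(n/K)$ unchanged. By contrast, rank-aware methods need only $K+1$ measurements for such signals [8].

### B. Method

By monotonicity, we may assume that $m=2KL+O(K\sqrt L)$. Let
$$w_s=A_S(A_S^TA_S)^{-1}s,\qquad t_s=1/|w_s| .$$
We first show that the single number $t_s$ decides recovery.

**Lemma 3.** For fixed $\varepsilon>0$, w.h.p. every $s$ with $t_s^2\ge2L+\varepsilon\sqrt L$ is recoverable, and no $s$ with $t_s^2\le2L-\varepsilon\sqrt L$ is recoverable.

*Proof.* We use two forms of Gordon's theorem [20], [21]. Let $G$ be a standard Gaussian matrix with $k$ rows, and let $g,h$ be independent standard Gaussian vectors. First, if a closed subset $\Omega$ of the sphere has width $\omega=\mathbb E\sup_{x\in\Omega}\langle h,x\rangle<\sqrt{k-1}$, then
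$$\mathbb P\{\ker G\cap\Omega\ne\emptyset\}\le e^{-(\sqrt{k-1}-\omega)^2/2}.\tag{16}$$
Second, for continuous $\phi$ and with $h\in\mathbb R^k$,
$$\mathbb P\Big\{\min_{|u|=1}\max_{|x|=1}\big(u^TGx-\phi(x)\big)<1\Big\}\le2\,\mathbb P\Big\{\max_{|x|=1}\big(\langle g,x\rangle-\phi(x)\big)\le|h|+1\Big\}.\tag{17}$$

Write $B=A_{S^c}$ and condition on $A_S$. Let the columns of $O$ be an orthonormal basis of $(\operatorname{range}A_S)^\perp$. For fixed $s$, the matrix $G=O^TB$ and the vector $g=t_sB^Tw_s$ are independent and standard Gaussian. Eliminating $v_S$ from (1) shows that $s$ fails exactly when some non-zero $x\in\ker G$ has $\langle g,x\rangle\ge t_s\|x\|_1$.

Suppose that $t_s\ge t:=(2L+\varepsilon\sqrt L)^{1/2}$. Failure then implies that $\ker G$ meets
$$\Omega_g=\{x:\ |x|=1,\ \langle g,x\rangle\ge t\|x\|_1\}.$$
Let $\lambda=L^{3/8}$. For $x\in\Omega_g$,
$$\langle h,x\rangle\le\langle h+\lambda g,x\rangle-\lambda t\|x\|_1\le\Big(\sum_j(|h_j+\lambda g_j|-\lambda t)_+^2\Big)^{1/2}.$$
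Let $\omega(g)$ be the mean of the right-hand side over $h$. It is $\lambda$-Lipschitz and bounds the width of $\Omega_g$. We have $\mathbb E(|g_1|-z)_+^2\le e^{-z^2/2}$ for $z\ge0$, and $\lambda^2t^2/(1+\lambda^2)\ge2L$ for large $L$. Therefore
$$(\mathbb E\omega)^2\le n(1+\lambda^2)e^{-L}=K(1+L^{3/4})=o(m).$$
By (2), $\omega(g)\le\sqrt m/2$ except with probability $e^{-cKL^{1/4}}$. When this bound holds, (16) bounds the failure probability by $e^{-cm}$. A union bound over the $2^K$ patterns proves the first claim.

Now let $t=(2L-\varepsilon\sqrt L)^{1/2}$, and suppose that some $s$ with $t_s\le t$ is recoverable. Linear programming duality gives $w$ with $A_S^Tw=s$ and $\|B^Tw\|_\infty\le1$. Since $|w|\ge|w_s|$, the unit vector $u=w/|w|$ satisfies $\|B^Tu\|_\infty\le t$. The event on the left of (17) then occurs, with $G=B$ and $\phi=t\|\cdot\|_1$.

On the right of (17), the number of coordinates with $|g_j|\ge t+1/t$ is binomial, with mean at least $cKe^{\varepsilon\sqrt L/2}/t$. Hence w.h.p. the maximum is at least $\big(cKe^{\varepsilon\sqrt L/2}L^{-3/2}\big)^{1/2}$. This is much larger than $\sqrt m$, so the probability tends to zero. ∎

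Define
$$\mathcal H(s)=\frac12\sqrt{\frac Km}\Big(\frac{|A_Ss|^2}{K}-m\Big).$$
This is a Hopfield Hamiltonian with $m\gg K$ patterns, whose free energy is known to approach that of the SK model. We include the short replacement argument, in the style of [22].

**Lemma 4.** $\max_{i\le N}\mathcal H(s_i)/K\to\mathcal E(\alpha)$ in probability.

*Proof.* The rows of $A_S$ split $\mathcal H$ into $m$ independent centered processes, each with covariance $\langle s,s'\rangle^2/(2Km)$. Split $\mathcal H_{\rm SK}$ into $m$ independent Gaussian processes with the same covariance.

Let $h$ be a summand of either kind, and let $[\,\cdot\,]$ denote an average over $s$ whose weights are independent of $h$. For fixed $\beta$, Taylor's theorem gives
$$\mathbb E\log[e^{\beta h}]=\tfrac12\beta^2\,\mathbb E\big([h^2]-[h]^2\big)+O\big((K/m)^{3/2}\big).$$
Indeed, the third derivative on $[0,\beta]$ is at most $8[|h|^3e^{\beta|h|}][e^{\beta|h|}]$ in absolute value. Each $h(s)$ is sub-exponential at scale $\sqrt{K/m}\to0$, so the Cauchy–Schwarz and Jensen inequalities give the stated error.

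Replacing the summands one at a time changes the expected log-partition function by $O(K\sqrt{K/m})=o(K)$. Also $|\log[e^{\beta h}]|\le[e^{\beta|h|}-1]$, so the Efron–Stein inequality bounds its variance by $O(K)$. Thus, for each $\beta>0$,
$$\frac1K\log\Big(2^{-K}\sum_se^{\beta\mathcal H(s)}\Big)\to P(\beta)\quad\text{in probability}.\tag{18}$$

Orthogonality makes the $s_i$ independent and uniform. Bound $\max_ie^{\beta\mathcal H(s_i)}$ either by the sum over all $s$, or by the sum over $i$ followed by Markov's inequality given $A$. With (18), this gives the upper bound $\mathcal E(\alpha)$.

For the lower bound, we may discard iterations and assume that $\alpha\le\log2$. Fix $\beta,\epsilon>0$. By (18) at nearby values of $\beta$ and the differentiability of $P$, w.h.p. half of the sum in (18) comes from patterns with $|\mathcal H(s)/K-P'(\beta)|\le\epsilon$. The fraction of such patterns is therefore at least
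$$\exp\big(-K(\beta P'(\beta)-P(\beta)+2\beta\epsilon)\big).$$
If $\beta P'(\beta)-P(\beta)<\alpha$ and $\epsilon$ is small, w.h.p. one of them is drawn.

The function $\beta P'-P$ is continuous and non-decreasing, and vanishes at zero. If it first reaches $\alpha$ at $\beta_0$, let $\beta\uparrow\beta_0$. This gives the lower bound $P'(\beta_0)=(\alpha+P(\beta_0))/\beta_0\ge\mathcal E(\alpha)$. If it never reaches $\alpha$, let $\beta\to\infty$. This gives $\lim P'(\beta)=\lim P(\beta)/\beta\ge\mathcal E(\alpha)$. ∎

*Proof of Theorem 3.* W.h.p. $\|A_S^TA_S/m-\mathbf I\|_{\rm op}\le C\sqrt{K/m}$ [9, Thm. 4.6.1]. Expanding the inverse in $t_s^{-2}=s^T(A_S^TA_S)^{-1}s$ gives, uniformly in $s$,
$$t_s^2=\frac mK+2\sqrt{\frac mK}\,\frac{\mathcal H(s)}K+O(1).$$
For $m=m_*\pm\varepsilon K\sqrt L+O(1)$, Lemma 4 shows that $(\max_it_{s_i}^2-2L)/\sqrt L\to\pm\varepsilon$ in probability. Lemma 3, with $\varepsilon/2$, completes the proof. ∎

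**Corollary 1.** The constant $1/4$ in Theorem 1 is optimal. For every $\alpha>1/4$ and all sufficiently small $\kappa_0$, the conclusion of part 1 is false for orthogonal rows and $N=\lceil e^{\alpha R}\rceil$.

*Proof.* Take $\tau^2=2L$ in (3), where $\kappa=e^{-L}\le1/2$. Both $\mathbb P\{|g|>\tau\}$ and $\mathbb E(|g|-\tau)_+^2$ are at most $\kappa$. The logarithmic term in (3) is therefore at most $2\kappa\min(b,1)\le C\kappa\theta$. With $x=\theta/(1+\theta)$ we have $1-e^{-2\theta}\le2x$, and so
$$\frac{\psi_\kappa(\theta)-\alpha\kappa}{\kappa\theta}\le2L-2Lx-\frac\alpha x+\alpha+C\le2L-2\sqrt{2\alpha L}+\alpha+C .$$
Since $R=K$, it follows that $m_N\le2KL-2\sqrt\alpha\,K\sqrt{2L}+O(K)$.

Suppose that the conclusion of part 1 held for a sequence of values $\kappa_0\to0$. For each of them, choose a large instance whose success probability at $m=\lceil m_N+K\rceil$ is at least $1/2$. We can arrange that $K\to\infty$ and $L\to\infty$ along these instances. By (15), $\mathcal E(\alpha)<\sqrt\alpha$, so Theorem 3 says that their success probability tends to zero. This is a contradiction. ∎

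## VI. Conclusions

Up to $e^{R/4}$ iterations, redrawing the merging weights gives the same phase transition as redrawing the sensing matrix. This yields an exact exchange rate between iterations and measurements for every signal matrix. The rank limits the total saving to order $\sqrt{nr}$. For very sparse signals with orthogonal rows, the equivalence with independent matrices ends exactly at $e^{R/4}$, and the saving saturates at the SK ground state energy.

Our results do not give the exact curve beyond $e^{R/4}$ iterations at a fixed sparsity ratio. They also do not treat greedy solvers, whose success depends on the magnitudes of the entries as well as their signs.
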